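\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\operatorname{out}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Port}{\mathsf{Port}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Random-Walk Learning with Bounded Jumps:\\ The Optimal Trade-off Between Range, Bias and Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random-walk learning, a model travels through a network and is updated at the nodes it visits. Visiting nodes according to their importance can entrap the walk. Liu, Dwyer and El Rouayheb proposed to release it by short multi-hop jumps that break detailed balance, at the price of a biased sampling distribution. We determine what such jumps can achieve. For every connected graph, target distribution, jump range $r$ and bias allowance, we define a quantity $\Theta$ that can be computed by linear programming. No admissible Markov chain of range $r$ mixes in fewer than $\Theta/48$ steps, and some admissible chain of range $O(r)$ mixes in $\Theta$ steps up to a polylogarithmic factor. With no bias at all, jumps of constant length achieve the inverse vertex expansion, where earlier general bounds gave its square. The chain lives on the nodes themselves and remembers no direction or clock between updates. We show that both the longer jumps and the loss of detailed balance are necessary, and we derive the resulting convergence rate of weighted SGD. The transition matrix is designed offline, and the constants are large.
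\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Markov SGD, weighted sampling, fastest mixing Markov chain
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} learning tasks involve data held by devices that can talk only to their neighbors. Random-walk learning solves such tasks without a server. One copy of the model, called the token, moves from device to device, and each device takes a gradient step on its own loss. On a graph $G=(V,E)$ with $n$ nodes, the goal is
\begin{equation}\label{eq:obj}
\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{v\in V}f_v .
\end{equation}

The transition matrix of the token matters in two ways. Its stationary distribution decides how often each dataset is used, and it helps to favor nodes with large smoothness constants \cite{needell,ayache}. Its mixing time decides how long the token needs to see a representative sample, and it multiplies the known iteration bounds \cite{duchi,even}. Three kinds of design have been used to reach a target distribution $\pi$.
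\begin{enumerate}
\item \textbf{Reversible one-hop chains.} The Metropolis--Hastings rule has exactly the right stationary distribution. On sparse graphs it moves diffusively, and it can stay near important nodes for a long time. Liu, Dwyer and El Rouayheb \cite{liu} call this \emph{entrapment}.
\item \textbf{Lifted chains.} The token carries an additional state, such as a direction or a route. This can remove the diffusion, but it enlarges the state space \cite{dhn,clp,jss}.
\item \textbf{Chains with jumps.} The token remains a Markov chain on $V$, but it may cross up to $r$ links between two updates. The MHLJ algorithm of \cite{liu} is of this kind. Its jumps break detailed balance and move the stationary distribution away from $\pi$.
\end{enumerate}

The convergence bound in \cite{liu} is stated in terms of the spectral gap and the bias of the perturbed chain. It leaves open how good these two quantities can be. How much can short jumps speed up a walk, and how much bias does the speed-up require?

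We answer both questions for every graph and every $\pi$, up to a constant factor in the jump length and a polylogarithmic factor in time. Bias is needed only to widen bottlenecks. The slowdown caused by diffusion can always be removed by jumps of constant length, with no bias.

\subsection{Previous Work}
\textbf{Random-walk learning.} Gradient methods along a Markov chain were analyzed in \cite{johansson,duchi,even}. Ayache and El Rouayheb \cite{ayache} combined them with the weighted sampling of Needell, Srebro and Ward \cite{needell}. Entrapment, and the use of truncated jumps against it, come from \cite{liu}.

\textbf{Fastest mixing chains.} Boyd, Diaconis and Xiao \cite{bdx} asked for the fastest reversible chain on a graph. Up to logarithms, its mixing time lies between $1/\Psi$ and $1/\Psi^2$, where $\Psi$ is the vertex expansion \cite{roch,otz,klt,jpv}. Lau, Tung and Wang \cite[Thm.~1.5]{ltw} proved the same two bounds for chains that need not be reversible. The upper end is attained on a ring, even without reversibility \cite{gerencser}. When a bias $\eps$ is allowed, Olesker-Taylor and Zanetti \cite[Thm.~B]{otz} obtain mixing time $O(\eps^{-1}\diam(G)^2\log(1/\pi_{\min}))$.

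\textbf{Non-reversible speed-ups.} Diaconis, Holmes and Neal \cite{dhn} accelerated the walk on a path by adding a direction bit. Chen, Lov\'asz and Pak \cite{clp} lifted any reversible chain of conductance $\Phi$ to one that mixes in time about $1/\Phi$. Jung, Shah and Shin \cite{jss} reduced the size of such lifts to about $|E|/\Phi$, and reached the diameter by relaxing the stationary distribution; see also \cite{apers}. All these constructions add states. Chatterjee and Diaconis \cite{cd} add no states, but their jumps are not required to be short.

\textbf{Routing.} Our proof uses the cut-matching game of Khandekar, Rao and Vazirani \cite{krv}. It also adapts three ideas of Chuzhoy: finding disjoint well-connected regions by randomly dividing a minimal clustering, playing different rounds of the game in different regions \cite{chuzhoy}, and multiplying the number of regions at a constant loss per step \cite{chuzhoygrid}. The relation between mixing and multicommodity flow is due to Sinclair \cite{sinclair}.

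\subsection{Contributions}
\begin{itemize}
\item \textbf{The optimal trade-off.} Theorem~\ref{thm:main} characterizes the best mixing time as a function of the jump range and the bias. As a special case, constant-length jumps replace $\diam(G)^2/\eps$ by $\diam(G)/\eps$.
\item \textbf{Optimal mixing without bias.} Theorem~\ref{thm:exact} shows that constant-length jumps achieve $1/\Psi$, up to a polylogarithmic factor, with stationary distribution exactly $\pi$. This closes the quadratic gap above once short jumps are allowed. No assumption is made on degrees or weights.
\item \textbf{Consequences for learning.} Corollary~\ref{cor:sgd} gives the convergence rate of weighted SGD along these chains. For the chain of Theorem~\ref{thm:exact} there is no error gap.
\item \textbf{Necessity.} Proposition~\ref{prop:nec} shows that the results fail for reversible chains, and that they fail if the range is increased by a factor smaller than two.
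\end{itemize}

\subsection{Organization}
Section~\ref{sec:setting} fixes the model and Section~\ref{sec:barrier} describes the obstacles to fast mixing. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Problem Setting}\label{sec:setting}
\subsection{Communication Network and Jumps}
The graph $G$ is undirected and connected, with $n\ge2$. The target $\pi$ is a positive probability distribution on $V$, and we put $\ell_\pi=\log(2/\pi_{\min})$. The letter $C$ denotes absolute constants whose value may change.

A transition matrix $P$ on $V$ has \emph{range} $r$ if $P(u,v)=0$ whenever $u$ and $v$ are more than $r$ hops apart. For an irreducible aperiodic $P$ with stationary distribution $\nu$, the mixing time is
\[
\tau(P)=\min\Big\{t:\max_v\norm{P^t(v,\cdot)-\nu}_{TV}\le\tfrac14\Big\}.
\]
Following \cite{otz}, we say that $P$ has \emph{bias at most} $\eps\in[0,\frac12]$ if $\nu\ge(1-\eps)\pi$. This implies $\norm{\nu-\pi}_{TV}\le\eps$. We write $\tau^*(r,\eps)$ for the least mixing time among chains of range $r$ and bias at most $\eps$.

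\subsection{Weighted Random-Walk Learning}
Suppose that $\nabla f_v$ is $L_v$-Lipschitz with $L_v>0$, and let $\bar L$ be the mean of the $L_v$. Weighted sampling takes $\pi_v=L_v/(n\bar L)$ and runs
\begin{equation}\label{eq:sgd}
x^{t+1}=x^t-\gamma\frac{\bar L}{L_{v_t}}\nabla f_{v_t}(x^t),\quad v_{t+1}\sim P(v_t,\cdot).
\end{equation}

\subsection{Assumptions}
The following assumption is used only in Corollary~\ref{cor:sgd}.

\emph{Assumption 1.} Each $f_v$ is convex and $L_v$-smooth, and $f$ is $\mu$-strongly convex.

We denote the solution of \eqref{eq:obj} by $x^*$, and put $\xi_v=(\bar L/L_v)\nabla f_v(x^*)$ and $\xi_{\max}=\max_v\norm{\xi_v}$.

\section{The Entrapment Barrier}\label{sec:barrier}
Some entrapment cannot be avoided. Let $N_r(X)$ be the set of nodes outside $X$ that are within $r$ hops of $X$. A token leaving $X$ must land in $N_r(X)$, and an unbiased chain spends only a fraction $\pi(N_r(X))$ of its time there. The worst such trap defines the vertex expansion
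\[
\Psi_r=\min\Big\{1,\ \min_{0<\pi(X)\le1/2}\frac{\pi(N_r(X))}{\pi(X)}\Big\}.
\]

A biased chain can move mass $\eps$ onto the bottlenecks, but all bottlenecks must share that mass. To account for this, give each node a price $y_v\ge0$. An \emph{$r$-path} is a sequence of distinct nodes in which consecutive nodes are at most $r$ hops apart. Let $d_y(u,v)$ be the least total price of an $r$-path from $u$ to $v$, endpoints included. With $D_r=1+\lceil\diam(G)/r\rceil$, define
\begin{equation}\label{eq:theta}
\Theta(r,\eps)=\max\Big\{D_r,\ \max_{y\ne0}\frac{\sum_{u,v}\pi_u\pi_v\,d_y(u,v)}{(1-\eps)\ip{\pi,y}+\eps\norm{y}_\infty}\Big\}.
\end{equation}
The inner maximum is the value of a linear program of polynomial size.

\begin{prop}\label{prop:lower}
For all $G,\pi,r$ and $\eps$,
\[
\tau^*(r,\eps)\ge\frac{\Theta(r,\eps)}{48},\qquad \tau^*(r,0)\ge\frac1{4\Psi_r}.
\]
\end{prop}

These bounds take no account of diffusion. To meet them on a ring or a grid, a token has to keep its direction for many steps while knowing only its current position.

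\section{Main Results}\label{sec:main}
\subsection{Reaching the Barrier}
\begin{thm}[Optimal trade-off]\label{thm:main}
For every connected graph $G$, every target $\pi$, every integer $r\ge1$ and every $\eps\in[0,\frac12]$,
\[
\tau^*(500r,\eps)\le C\ell_\pi^{C}\,\Theta(r,\eps)\le 48\,C\ell_\pi^{C}\,\tau^*(r,\eps).
\]
\end{thm}

Since $d_y\le D_r\norm y_\infty$, we always have $\Theta(r,\eps)\le D_r/\eps$. When no bias is allowed, the answer can also be expressed through a single trap.

\begin{thm}[Optimal mixing without bias]\label{thm:exact}
For every $G$, $\pi$ and $r\ge1$, there is a Markov chain on $V$ of range $500r$, with stationary distribution exactly $\pi$, whose mixing time is at most $C\ell_\pi^C/\Psi_r$.
\end{thm}

Algorithm~\ref{alg} outlines the construction. The idea is to store the direction of the token in its position. Nearby nodes are assigned to different one-way flows, and a jump lets the token pass over the nodes assigned to other flows.

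\begin{algorithm}[t]
\caption{Weighted sampling with bounded jumps}\label{alg}
\KwIn{$G$, $(L_v)$, $r$, $\eps$, $x^0$, $v_0$, $\gamma$, $T$.}
\tcc{Offline design}
Choose $\nu$ and link capacities (Section~\ref{sec:pfmain})\;
Group the nodes into cells and reserve ten disjoint sets of nodes near each cell (Lemma~\ref{lem:hosts})\;
Join the cells by flows, at most three of which pass through any cell (Lemma~\ref{lem:expander})\;
Place the flows on the reserved sets and complete them to a matrix $P$ (Proposition~\ref{prop:build})\;
\tcc{Learning}
\For{$t=0,\dots,T-1$}{
Update the model and draw $v_{t+1}$ by \eqref{eq:sgd}\;
Forward the model to $v_{t+1}$ along a shortest path\;}
\Return{$x^T$}
\end{algorithm}

\subsection{Convergence of Random-Walk SGD}
\begin{coro}\label{cor:sgd}
Under Assumption 1, run \eqref{eq:sgd} along the chain of Theorem~\ref{thm:main}, from any node. There is $\tau\le C\ell_\pi^C\Theta(r,\eps)$ such that, for $\gamma\le1/(20\bar L\tau)$ and $T\ge C/(\gamma\mu)$,
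\begin{multline*}
\E\norm{x^T-x^*}^2\le e^{-\gamma\mu T/C}\norm{x^0-x^*}^2\\
+\frac{C\gamma\tau\xi_{\max}^2}{\mu}+\frac{C\eps^2\xi_{\max}^2}{\mu^2}.
\end{multline*}
For the chain of Theorem~\ref{thm:exact}, the same holds with $\eps=0$ and $\tau\le C\ell_\pi^C/\Psi_r$.
\end{coro}

In the second case, any mean squared error $\zeta>0$ is reached after
\[
\tilde O\Big(\frac1{\Psi_r}\Big(\frac{\bar L}{\mu}+\frac{\xi_{\max}^2}{\mu^2\zeta}\Big)\Big)
\]
updates, each followed by $O(r)$ hops.

\subsection{Further Discussion}
The two features introduced in \cite{liu}, multi-hop moves and broken detailed balance, are both needed.

\begin{prop}\label{prop:nec}
(a) On the $k\times k$ grid with uniform $\pi$, every reversible chain of range $r$ and bias at most $\frac12$ has mixing time at least $k^2/(Cr^2)$.

(b) For every $r$ and all large $k$, there is a target on the path with $kr+1$ nodes such that $\ell_\pi\le C\log(kr)$ and $1/\Psi_r\le Ck$, but $\tau^*(2r-1,0)\ge k^2/C$.
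\end{prop}

\begin{remark}[Limitations]
The theorems identify what is achievable; they do not give a practical replacement for MHLJ. Running the chain requires only a local table at each node, but designing the tables uses the whole graph, as in \cite{bdx,clp}. Lemma~\ref{lem:split} uses optimal partitions, and we do not know a polynomial-time construction of $P$. The exponent of $\ell_\pi$ is large and has not been optimized. By Proposition~\ref{prop:nec}(b), the best constant in place of $500$ is at least $2$.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{A Ring with Important Nodes}
Take a ring with an even number $n$ of nodes. Two antipodal nodes have $L_v=M\ge n$, and the others have $L_v=1$. Under Metropolis--Hastings, the distance to one heavy node has variance $\Omega(n^2)$ and Dirichlet form $O(n/M)$. The mixing time is therefore $\Omega(nM)$. Since $\Psi_1\ge1/(3M)$, Theorem~\ref{thm:exact} gives $\tilde O(M)$ with the same stationary distribution.

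The whole trade-off can be computed. For $r\le n/4$,
\[
\Theta(r,\eps)\asymp r^{-1}\min\{M,\ n/\eps\}.
\]
For the lower bound, let $y$ be the indicator of the light nodes. For the upper bound, use $\Theta\le D_r/\eps$, and note that taking every $r$th node with a random offset gives $d_y(u,v)\le y_u+y_v+r^{-1}\sum_wy_w$. Thus bias starts to help only when $\eps$ exceeds $n/M$.

\subsection{The Two-Dimensional Grid}
On the grid with $n$ nodes and uniform $\pi$, we have $\Psi_1\asymp n^{-1/2}$. Constant-length jumps give mixing time $\tilde O(\sqrt n)$ with no bias. A reversible chain with the same range needs $\Omega(n)$ steps, even with bias $\frac12$.

\section{Proofs}\label{sec:proofs}
A token can follow a single flow without remembering its route: it picks each outgoing link in proportion to the flow on it. The cut-matching game shows that $O(\log^2n)$ flows are enough to mix. There are three difficulties. The flows must be arranged so that only a constant number pass through any place (Lemmas~\ref{lem:split}--\ref{lem:expander}). Each flow must then be given its own nodes, with enough stationary mass to carry it (Lemma~\ref{lem:hosts}). Finally, the prescribed stationary distribution fixes all holding times, and some of them may be very long (Proposition~\ref{prop:build}).

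\subsection{Intermediate Lemmas}
A \emph{network} is a finite set $A$ with a symmetric function $c\ge0$ on $A\times A$. Functions are summed over sets, and $c(\partial X)=c(X,A\setminus X)$. A \emph{demand} is a function $b$ on $A$ with $b(A)=0$. Put
\[
\norm b_c=\inf\{t\ge0:|b(X)|\le t\,c(\partial X)\text{ for all }X\}.
\]
This quantity is subadditive in $b$ and nonincreasing in $c$. A measure $\alpha\ge0$ is \emph{linked} in $c$ if
\[
c(\partial X)\ge\min\{\alpha(X),\alpha(A\setminus X)\}\quad\text{for all }X.
\]
In that case $\norm b_c\le1$ for every demand with $|b|\le\alpha$.

A \emph{flow from $\sigma$ to $\sigma'$} is a positively weighted family of simple paths whose starting points have measure $\sigma$ and whose endpoints have measure $\sigma'$. One-point paths are allowed. The flow \emph{fits} in $c$ if the total weight on each pair $\{a,a'\}$ is at most $c(a,a')$. By the max-flow min-cut theorem, two measures of equal mass are joined by a fitting flow exactly when $\norm{\sigma-\sigma'}_c\le1$. We use two further facts.

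\emph{Transport.} If $\norm{\sigma-\sigma'}_c\le t$ and $b$ is a demand with $|b|\le\sigma$, there is a demand $b'$ with $|b'|\le\sigma'$ and $\norm{b-b'}_c\le t$. To see this, take a flow that fits in $tc$ and multiply the weight of each path by the value of $b/\sigma$ at its start.

\emph{Uncrossing.} For any $\alpha\ge0$, the function $\out(X)=c(\partial X)+\alpha(X)$ satisfies
\[
\out(X\setminus Y)+\out(Y\setminus X)\le\out(X)+\out(Y).
\]
So one of any two intersecting sets can give up the intersection without increasing its value. Any cover of $A$ can therefore be shrunk to a partition without increasing the value of any member.

The first lemma is a weighted form of the game in \cite{krv}.

\begin{lem}\label{lem:game}
Let $p$ be a positive distribution on $A$, with $|A|\ge2$. There is a rule that issues demands $b_1,\dots,b_m$, with $|b_t|\le p$ and $m\le C\log^2|A|$, and has the following property. If each $b_t$ is answered, before the next is issued, by a network $H_t$ with $\norm{b_t}_{H_t}\le1$, then $p$ is linked in $4\sum_tH_t$.
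\end{lem}
\begin{proof}
Keep vectors $y_a\in\mathbb R^A$, initially $y_a=e_a/\sqrt{p_a}$. Their variance $D=\sum_ap_a\norm{y_a-\bar y}^2$ is initially $|A|-1$.

In round $t$, let $u_a=\ip{y_a,z}$ with $z$ standard Gaussian. The variable $\Var_pu$ has mean $D$ and second moment at most $3D^2$, so it is at least $D/2$ with probability at least $1/12$. By a union bound we can fix such a $z$ for which also $(u_a-u_{a'})^2\le C\log|A|\,\norm{y_a-y_{a'}}^2$ for all $a,a'$. Write $p=p^++p^-$, where both parts have mass $\frac12$ and lie on opposite sides of a median of $u$. Issue $b_t=p^+-p^-$.

Take a flow from $p^+$ to $p^-$ that fits in $H_t$, and let $M(a,a')$ be the weight it sends from $a$ to $a'$. Replace $y$ by $R_ty$, where
\[
R_t=\tfrac12\big(I+\operatorname{diag}(p)^{-1}(M+M^\top)\big).
\]
This is a Markov operator with $0\preceq R_t\preceq I$ on $L^2(p)$. Hence $D$ drops by at least $\frac12\sum M(a,a')\norm{y_a-y_{a'}}^2$. The median split gives $\sum M(a,a')(u_a-u_{a'})^2\ge\Var_pu$, so the drop is at least $D/(C\log|A|)$. We stop when $D\le\frac14$.

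At that point $D$ is the squared Hilbert--Schmidt norm of $R=R_m\cdots R_1$ on mean-zero functions, so $R$ has norm at most $\frac12$ there. Each $R_t$ is a contraction on $L^1(p)$. Therefore, for every $X$,
\begin{align*}
\tfrac12p(X)(1-p(X))&\le\ip{1_X,(I-R)1_X}_p\\
&\le\sum_t\norm{(I-R_t)1_X}_{L^1(p)} .
\end{align*}
The $t$th term equals $(M+M^\top)(\partial X)\le H_t(\partial X)$.
\end{proof}

The next lemma finds either a hub or two disjoint regions in which the game can be continued. From now on $\delta=1/400$.

\begin{lem}\label{lem:split}
Let $\alpha\ne0$ be linked in $(A,c)$. One of the following holds.
\begin{enumerate}
\item[(i)] There is a fitting flow from $\delta\alpha$ to a single point.
\item[(ii)] There are disjoint sets $S_1,S_2$, measures $\beta_i,\sigma_i$ on $S_i$ with $\sigma_i(S_i)=\delta\alpha(A)$, a fitting flow from $\delta\alpha$ to $\beta_1+\beta_2$, and a fitting flow from $\sigma_1$ to $\sigma_2$. No path of these flows has an interior point in $S_1\cup S_2$, and $\alpha_i=\delta(\beta_i+\sigma_i)$ is linked in the network induced on $S_i$.
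\end{enumerate}
\end{lem}
\begin{proof}
Let $\theta=2\delta\alpha(A)$. Call $S$ \emph{large} if $\out(X)>\theta$ for every $X\supseteq S$. For such $X$ we have $c(\partial X)\ge\delta\alpha(A\setminus X)$. Indeed, this follows from linkedness if $\alpha(X)\ge\theta/2$, and otherwise $c(\partial X)>\theta/2$. By max-flow min-cut, $\delta\alpha$ can be sent into any large set by a fitting flow. If a singleton is large, (i) holds. Assume that none is.

\emph{Step 1: a minimal partition.} Given a partition into sets that are not large, replace each part by a superset that minimizes $\out$, and uncross. The new parts have $\out\le\theta$, and the sum of their values has not increased. For a partition this sum is $2K+\alpha(A)$, where $K$ is the total capacity between distinct parts. So there is a partition $\mathcal P$, with $\out\le\theta$ on every part, that minimizes $K$ among all partitions into sets that are not large. Linkedness gives $c(\partial X)\ge\alpha(X)$ for $X\in\mathcal P$. Hence $2K\ge\alpha(A)$ and $\sum_{X\in\mathcal P}\out(X)\le4K$.

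\emph{Step 2: two halves.} Assign the parts independently and uniformly to two groups, with unions $Y_1,Y_2$. Let $K_i$ be the capacity between distinct parts inside $Y_i$. Then $\E K_i=K/4$, and the Efron--Stein inequality gives
\[
\Var K_i\le\tfrac14\sum_{X\in\mathcal P}c(\partial X)^2\le\theta K/2 .
\]
Thus $\Pr(K_i<K/8)\le32\theta/K\le128\delta<\frac12$. Fix an assignment with $K_1,K_2\ge K/8$.

\emph{Step 3: a region in each half.} For $X\subseteq S$ let $o_S(X)=\alpha(X)+c(X,A\setminus S)$. A split of $S$ into $X,X'$ is \emph{sparse} if
\[
c(X,X')<2\delta\min\{o_S(X),o_S(X'),\theta\}.
\]
Starting from $Y_i$, perform sparse splits of large pieces until none is possible.

Give each piece $S$ the potential $\varphi(\out(S))$, where $\varphi(t)=8\delta(t-\theta/2)_+$. Consider a split of capacity $e$ whose sides have $o_S$-values $t_1\le t_2$. Since $t_1+t_2>\theta$,
\[
\varphi(t_1+t_2)-\varphi(t_1)-\varphi(t_2)=8\delta\min\{t_1,\theta/2\}\ge2e .
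\]
The new pieces have values $t_1+e$ and $t_2+e$, so the total potential falls by at least $2e-16\delta e\ge e$. The total capacity cut is therefore at most $8\delta\cdot4K<K/8\le K_i$. If no final piece were large, these pieces and the parts of $\mathcal P$ in the other half would contradict the minimality of $K$. Hence $Y_i$ contains a large set $S_i$ with no sparse split.

\emph{Step 4: the flows.} Send $\delta\alpha$ into $S_1\cup S_2$ and stop each path on its first arrival. This defines $\beta_1,\beta_2$. In any cut separating $S_1$ from $S_2$, the side $X$ of smaller $\alpha$-mass satisfies $\theta<\out(X)\le2c(\partial X)$. So there is a fitting flow of value $\theta/2$ from $S_1$ to $S_2$. Shorten its paths so that their interiors avoid both sets. This defines $\sigma_1,\sigma_2$.

By construction $\beta_i,\sigma_i\le o_{S_i}$, and both have mass at most $\theta/2$. Thus $\alpha_i(X)\le2\delta\min\{o_{S_i}(X),\theta\}$. Since $S_i$ has no sparse split, $\alpha_i$ is linked in $S_i$.
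\end{proof}

We now describe how a token follows a flow $J$ from $\sigma$ to $\sigma'$. Create a state called a \emph{port} for each $a\in A$, and a \emph{relay} state $(a,J)$ for each $a$ that is interior to a path of $J$. A path $a_0,\dots,a_l$ adds its weight to the arcs
\[
\text{port }a_0\to(a_1,J)\to\dots\to(a_{l-1},J)\to\text{port }a_l .
\]
A one-point path adds a loop at its port. We call this weighted digraph a \emph{lane}. A \emph{trip} starts at a port, chooses arcs in proportion to their weights, and ends at the next port. Let $M_J(a,a')$ be $\sigma(a)$ times the probability that a trip from $a$ ends at $a'$.

Every relay state leads to a port, so trips end almost surely. Inflow equals outflow at relay states. Hence, if trips start with mass $\sigma$, the expected traffic on each arc equals its weight, and $M_J$ has marginals $\sigma$ and $\sigma'$. The mass of a particular trip is the product of its arc weights divided by the product of the outflows of its relay states. This expression is invariant under reversal, so the reversed lane has matrix $M_J^\top$.

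For a family of lanes, define the \emph{trip network} and its degrees by
\[
H=\sum_J(M_J+M_J^\top),\qquad \deg(a)=H(a,A).
\]
A lane from $\sigma$ to $\sigma'$ contributes $\sigma+\sigma'$ to $\deg$, and it ensures $\norm{\sigma-\sigma'}_H\le1$.

\begin{lem}\label{lem:builder}
Let $\alpha\neq0$ be linked in $(A,c)$, let $j\ge0$, and put $\Lambda_j=(4/\delta^2)^j$. There is a procedure that sets up a family of lanes and then accepts up to $2^j+2$ demands $|b|\le\alpha$, one at a time, only ever adding lanes. After the set-up and after each demand:
\begin{enumerate}
\item[(a)] there are at most $5\cdot2^j-2$ lanes, each fits in $c$, and each point is interior to at most three;
\item[(b)] $\norm b_H\le\Lambda_j$ for every demand received;
\item[(c)] $\deg(X)\le\Lambda_jH(\partial X)+3\alpha(X)$ for all $X$.
\end{enumerate}
\end{lem}
\begin{proof}
For $j=0$, answer each demand by a fitting lane from its positive part to its negative part. For $j\ge1$, apply Lemma~\ref{lem:split}.

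In case (i), use that flow as the only lane. Then $H$ joins each $a$ to the hub with weight at least $\delta\alpha(a)$. Hence $\norm b_H\le1/\delta$ for every admissible demand, and $\deg(X)\le2\delta\alpha(X)+H(\partial X)$.

In case (ii), use the two flows as lanes, and run the procedure for $j-1$ inside each $S_i$ with measure $\alpha_i$. Property (a) follows because the two new lanes have no interior points in $S_1\cup S_2$. Write $\Lambda=\Lambda_{j-1}$ and $q_i=\beta_i(S_i)/\sigma_i(S_i)$, so that $q_1+q_2=1$. As part of the set-up, give $S_i$ the demand $\delta(\beta_i-q_i\sigma_i)$. Passing from $\delta\alpha$ to $\beta_1+\beta_2$, then to $q_1\sigma_1+q_2\sigma_2$, and then to $\sigma_i$, we get
\begin{equation}\label{eq:link}
\norm{\delta\alpha-\sigma_i}_H\le1+2\Lambda/\delta+1\le3\Lambda/\delta .
\end{equation}

The two regions can accept $2(2^{j-1}+1)=2^j+2$ more demands in total. When $b$ arrives, pick a region $S_i$ that is not exhausted. By \eqref{eq:link} and transport in $H$, there is a demand $|b'|\le\sigma_i$ with $\norm{\delta b-b'}_H\le3\Lambda/\delta$. Give $\delta b'$ to $S_i$. Then $\norm{b'}_H\le\Lambda/\delta$, so $\norm b_H\le4\Lambda/\delta^2$. This proves (b).

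For (c), let $\omega=\beta_1+\beta_2+\sigma_1+\sigma_2$. The first lane and \eqref{eq:link} give
\[
\omega(X)\le3\delta\alpha(X)+(7\Lambda/\delta)H(\partial X).
\]
The two new lanes contribute $\delta\alpha(X)+\omega(X)$ to $\deg(X)$. By induction, the regions together contribute at most $\Lambda H(\partial X)+3\delta\omega(X)$. The sum is at most $7\delta\alpha(X)+(15\Lambda/\delta)H(\partial X)$.
\end{proof}

\begin{lem}\label{lem:expander}
Let $p$ be a positive distribution on $A$, with $|A|\ge2$, and let $\Gamma\ge\log(2/p_{\min})$. Suppose $\Phi p$ is linked in $c$, with $\Phi>0$. There is a family of fitting lanes, with each point interior to at most three, such that $h=\deg(A)$ and $W(a,a')=H(a,a')/\deg(a)$ satisfy
\[
\Phi/(C\Gamma^C)\le h\le\Phi,\qquad \deg(a)\le c(\partial a)+\Phi p(a),
\]
and $W^k(a,a')\ge p(a')/8$ for all $a,a'$ and some $k\le C\Gamma^C$.
\end{lem}
\begin{proof}
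Let $m$ be the bound on the number of rounds in Lemma~\ref{lem:game}. Take $j=\lceil\log_2m\rceil$, so that $\Lambda=\Lambda_j\le(2m)^{20}$, and let $\alpha=\Phi p$. Give each demand $\Phi b_t$ to the procedure of Lemma~\ref{lem:builder}, and answer with $\Lambda/\Phi$ times the current $H$. At the end, $\alpha$ is linked in $4m\Lambda H$.

Add a lane of one-point paths that raises $\deg$ to $2\deg+2\alpha$. Now $W$ is lazy and reversible, and
\[
2\alpha(X)\le\deg(X)\le2\Lambda H(\partial X)+8\alpha(X).
\]
It follows that $2\Phi\le h\le8\Phi$, that the stationary distribution $\deg/h$ is at least $p/4$, and that $W$ has conductance $\phi\ge1/(34m\Lambda)$. By the bound of Sinclair and Jerrum \cite{sj},
\[
\Big|\frac{W^k(a,a')}{\deg(a')/h}-1\Big|\le\frac{4(1-\phi^2/2)^k}{p_{\min}},
\]
which gives the required $k$. Each lane contributes at most $c(\partial a)$ to $H(\partial a)$. Dividing all weights by $10\cdot2^j\Lambda$ therefore gives the bounds on $h$ and $\deg$, and leaves $W$ unchanged.
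\end{proof}

The last lemma finds actual nodes to play the part of ports and relays. They may have to be borrowed from neighboring cells, for example when the weights grow rapidly along a path. Call a network $c$ on $V$ \emph{$(r,\nu)$-admissible} if it is supported on pairs at most $r$ hops apart and $c(\partial v)\le\nu_v$ for every node $v$.

\begin{lem}\label{lem:hosts}
Let $c$ be $(r,\nu)$-admissible. There is a partition $A$ of $V$ into cells, and for each cell $a$ a center $v_a$ and ten \emph{host sets}, with the following properties. All host sets are pairwise disjoint. The cell $a$ and its host sets lie within $120r$ hops of $v_a$. Each host set of $a$ has $\nu$-mass at least $c(\partial a)/41$.
\end{lem}
\begin{proof}
Measure distances in the graph that joins nodes at most $r$ hops apart. Among the balls around $v$ of radius $0,\dots,40$, let $X_v$ have the least boundary, and put $\kappa_v=c(\partial X_v)$. All capacity leaving a ball starts on its outer sphere. So each of these $41$ spheres has $\nu$-mass at least $\kappa_v$. Uncrossing gives a partition of $V$ into possibly empty sets $X'_v\subseteq X_v$ with $c(\partial X'_v)\le\kappa_v$.

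Process the nodes in decreasing order of $\kappa_v$. Attach $v$ to an existing center within distance $80$ if there is one. Otherwise make $v$ a center, attached to itself. The cell of a center is the union of the sets $X'_v$ of the nodes attached to it; empty cells are dropped. Each cell lies within distance $120$ of its center, and the balls $B(v_a,40)$ are disjoint. Thus every node belongs to at most two of the pools $Z_a=a\cup B(v_a,40)$.

Let $\theta_a=\max\{\kappa_{v_a},c(\partial a)/41\}$, and give each $u\in Z_a$ the value $\min\{\nu_u,\theta_a\}$. We claim that $Z_a$ has total value at least $41\theta_a$. If $\theta_a=\kappa_{v_a}$, each sphere around $v_a$ contributes $\theta_a$. Otherwise, each set $X'_v$ in the cell contributes at least $\min\{\nu(X'_v),\theta_a\}\ge c(\partial X'_v)$, and these boundaries sum to at least $c(\partial a)$.

Sort each pool by decreasing value, and pair the first node with the second, the third with the fourth, and so on. Every node is in at most two pairs, so by Hall's theorem all the pairs have distinct representatives. The representatives from $Z_a$ have total value at least $(41\theta_a-\theta_a)/2=20\theta_a$. From them, greedily form ten disjoint sets, each of value between $\theta_a$ and $2\theta_a$.
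\end{proof}

\subsection{Construction of the Chain}
\begin{prop}\label{prop:build}
Let $\nu$ be a positive distribution on $V$, and let $\Gamma=\log(2/\nu_{\min})$. Suppose $c$ is $(r,\nu)$-admissible and $\Phi\nu$ is linked in $c$, with $0<\Phi\le1$. Then there is a chain of range $500r$ with stationary distribution $\nu$ and mixing time at most $C\Gamma^C/\Phi$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:hosts}. If there is only one cell, take $P(u,\cdot)=\nu$. Otherwise contract the cells, keep the name $c$ for the resulting network on $A$, and put $p(a)=\nu(a)$. Then $\Phi p$ is linked in $c$. A cell with $p(a)\le\frac23$ has $c(\partial a)\ge\Phi p(a)/2$. After dividing $c$ and $\Phi$ by $1230$, we have $\Phi\le\frac1{10}$, and every host set $U$ of such a cell satisfies
\begin{equation}\label{eq:room}
c(\partial a)+\Phi p(a)\le\nu(U)/10 .
\end{equation}

We specify $P$ by weighted arcs between sets of nodes, identifying a node with its singleton. For an arc $U\to U'$ of weight $F$, a token in $U$ takes the arc with probability $F/\nu(U)$ and lands at a node drawn from $\nu(\cdot\mid U')$. With the remaining probability it waits. If incoming and outgoing weights agree at each of the named sets, and the probabilities at each node sum to at most one, then $\nu$ is stationary. Every arc below joins sets that belong to the same cell, or to cells with $c(a,a')>0$, either as subsets or as hosts. The range is therefore at most $481r$.

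We first assume that $p(a)\le\frac23$ for all cells.

\emph{Roles.} Take the lanes and the numbers $h,k$ of Lemma~\ref{lem:expander}, together with the reversals of the lanes. Each cell has at most six relay states. Discard the heaviest host set of each cell. Name three of the remaining sets $\Port(a)$, $\In(a)$ and $\Out(a)$, and reserve the other six for relay states. The set $U_0$ of nodes outside all retained host sets has $\nu(U_0)\ge\frac1{10}$. Put
\[
\rho=10^{-5}h/k,\qquad\rho_0=\rho/\Gamma,\qquad I=\bigcup_a\In(a).
\]

\emph{Core arcs.} Place all arcs of the lanes and their reversals on the corresponding host sets. For a port or relay state $z$, let $F(z)$ be the core weight leaving it and $w(z)$ the mass of its host set. Put $\bar e(z)=\rho w(z)$ for a relay state and $\bar e(z)=\rho w(z)+3\rho p(a)$ for the port of $a$. Then
\begin{equation}\label{eq:five}
\sum_z\big(\bar e(z)+\rho w(z)\big)\le5\rho .
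\end{equation}

The \emph{core walk} starts at a port and follows core arcs, in proportion to their weights, for $k$ trips. The ports it visits form the chain $W$. Let $Y$ be the sum of $(\bar e(z)+\rho w(z))/F(z)$ over its departures from states $z$. If it starts from $\deg/h$, each trip departs from $z$ on average $F(z)/h$ times, so $\E Y\le5\rho k/h$. Since $\deg/h\ge p/4$, as shown in the proof of Lemma~\ref{lem:expander}, Markov's inequality shows that
\[
A_0=\{a:\E_aY\le4\cdot10^{-4}\}
\]
has $p(A_0)\ge\frac12$.

\emph{Rescue arcs.} These bring the token to $A_0$ from anywhere. Let $\rho_v=\rho$ on $I$ and $\rho_v=\rho_0$ elsewhere. Put $s(a)=\sum_{v\in a}\rho_v\nu_v$ and $g=s(A)\,p(\cdot\mid A_0)$. Both measures are at most $2\rho p\le\Phi p$, so there is a fitting flow from $s$ to $g$. Let $J(a,a')$ be its weight on the step from $a$ to $a'$. Add the following pairs of arcs, with the weights shown:
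\[
\begin{array}{lll}
v\to\In(a),&\Out(a)\to v:&\rho_v\nu_v\ \ (v\in a),\\
\In(a)\to\In(a'),&\Out(a')\to\Out(a):&J(a,a'),\\
\In(a)\to\Port(a),&\Port(a)\to\Out(a):&g(a).
\end{array}
\]

\emph{Parking arcs.} These remove near-periodicity. For $v\in U_0\cap a$, add $\Port(a)\to v$ and $v\to\Port(a)$, each with weight $\rho_0\nu_v$.

All weights are balanced. The weight leaving a host set of $a$ is at most $2(c(\partial a)+\Phi p(a))$, and the weight leaving a singleton $v$ is at most $2\rho\nu_v$. By \eqref{eq:room}, $P$ is well defined. Starting from an arbitrary node $x$, we now follow the token through four stages. Let $T_1=\lceil1/\rho_0\rceil$.

\emph{Stage 1: reaching $A_0$.} At every step the token moves into $I$ with probability at least $\rho_0$. So it visits $I$ within $T_1$ steps with probability at least $\frac12$. Each $v\in I$ receives weight $\rho\nu_v$ from a set $\Out(a)$, which is disjoint from $I$. The restriction $P_I$ of $P$ to $I$ therefore satisfies $\nu P_I\le(1-\rho)\nu$ on $I$. Hence, from any node of $I$,
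\begin{equation}\label{eq:exit}
\Pr(\text{stay in $I$ for $t$ steps})\le(1-\rho)^t/\nu_{\min},
\end{equation}
which is at most $\frac12$ for $t=T_1$. The only arcs out of $I$ lead to ports of $A_0$. So the token reaches such a port within $2T_1$ steps with probability at least $\frac14$.

\emph{Stage 2: following the core.} From every node hosting $z$, the token takes a core arc with probability $F(z)/w(z)$. It takes another arc with probability $e(z)/w(z)$, for a number $e(z)\le\bar e(z)$. Couple the token with the core walk. At each departure from $z$ it deviates with probability at most $\bar e(z)/F(z)$, and the mean time until that departure is at most $w(z)/F(z)$. By a union bound and Markov's inequality, it completes the $k$ trips without deviating, and within $1/\rho$ steps, except with probability $\E_aY\le4\cdot10^{-4}$.

Conditionally on Stage 1, let $q_x(a')$ be the probability that it does so and ends at $\Port(a')$. The core walk ends there with probability at least $p(a')/8$. So the set $B_x=\{a':q_x(a')<p(a')/16\}$ has $p(B_x)\le16\cdot4\cdot10^{-4}<\frac1{100}$.

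\emph{Stage 3: parking.} By \eqref{eq:five}, the sum of $F+\bar e+\rho w$ over all ports is at most $2h$. The set $B$ of cells $a'$ at whose port this quantity exceeds $200hp(a')$ thus has $p(B)\le\frac1{100}$. Let $a'\notin B$ and $v\in U_0\cap a'$. From $\Port(a')$, the probability that the next arc is the parking arc to $v$, and is taken within $\lceil1/\rho\rceil$ steps, is at least
\[
\frac{\rho_0\nu_v}{F+e}\Big(1-\exp\Big(-\frac{F+e}{\rho w}\Big)\Big)
\ge\frac{\rho_0\nu_v}{F+e+\rho w}.
\]
Here we used $1-\exp(-t)\ge t/(1+t)$. The right side is at least $\rho_0\nu_v/(200hp(a'))$.

\emph{Stage 4: waiting.} The first three stages take at most $T=4T_1$ steps. A token at $v\in U_0$ leaves with probability $2\rho_0$ per step, so it stays until time $T$ with probability at least $1/C$.

Multiplying the four bounds gives
\[
P^T(x,v)\ge\frac{\rho_0\nu_v}{Ch}
\]
for every $v\in U_0$ whose cell is outside $B_x\cup B$. For any two starting nodes, this holds simultaneously on a set of mass at least $\frac1{10}-\frac3{100}$. So $P^T$ contracts total variation by a factor $1-\rho_0/(Ch)$, and
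\[
\tau(P)\le Ch/\rho_0^2\le Ck^2\Gamma^2/h\le C\Gamma^C/\Phi .
\]

\emph{A dominant cell.} It remains to treat a cell $o$ with $p(o)>\frac23$. For $a\ne o$, let $\In(a)$ and $\Out(a)$ be two host sets of $a$. Put $\In(o)=\Out(o)=o$. By linkedness, there is a fitting flow $J$ that sends $\Phi p(a)$ from each $a\ne o$ to $o$. Use only the first two rows of rescue arcs, with $\rho_v=\Phi$ for $v\notin o$ and $\rho_v=0$ for $v\in o$. Add a loop $o\to o$ of weight $p(o)/2$. The weights are balanced, and by \eqref{eq:room} the probabilities at each node sum to less than one.

Let $I=\bigcup_a\In(a)\setminus o$. Then \eqref{eq:exit} holds with $\rho=\Phi$, and every exit from $I$ leads into $o$. As in Stage 1, the token reaches $o$ within $2\lceil\Gamma/\Phi\rceil$ steps with probability at least $\frac14$. It then takes the loop with probability $\frac12$, after which its law is $\nu(\cdot\mid o)\le\nu/p(o)$. By stationarity, at any fixed later time it is in $o$ with probability at least $\frac12$, and it can take the loop again. Thus $P^T(x,\cdot)\ge\nu(\cdot\mid o)/32$ for $T=2\lceil\Gamma/\Phi\rceil+2$, and $\tau(P)\le C\Gamma/\Phi$.
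\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Write $\psi=\Psi_r/2$, and let $b=b^+-b^-$ be a demand with $|b|\le\pi$. We claim that there is a flow from $\psi b^+$ to $\psi b^-$ along $r$-paths, with total weight at most $\pi_v$ through each node $v$.

By max-flow min-cut with node capacities, it suffices to check that
\[
\psi b^+(Y)+\pi(Z)+\psi b^-(X)\ge\psi b^+(V)
\]
whenever $X,Z,Y$ partition $V$ and no node of $X$ is within $r$ hops of $Y$. In that case $\min\{\pi(X),\pi(Y)\}\le\pi(Z)/\Psi_r$. Hence
\begin{align*}
b(X)+b^+(Z)&=b^-(Z)-b(Y)\\
&\le\min\{\pi(X),\pi(Y)\}+\pi(Z)\le\pi(Z)/\psi,
\end{align*}
which is the required inequality.

Play the game of Lemma~\ref{lem:game} with $p=\pi$. Let $c_t(u,v)$ be the weight that the flow for $b_t$ puts on $\{u,v\}$, and answer with $H_t=c_t/\psi$. Since $c_t(\partial v)\le2\pi_v$, the network $c=\sum_tc_t/(2m)$ is $(r,\pi)$-admissible, and $\psi\pi/(8m)$ is linked in it. Apply Proposition~\ref{prop:build}.
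\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
\begin{proof}
The second inequality is Proposition~\ref{prop:lower}. For the first, write $\Theta=\Theta(r,\eps)$. A \emph{routing} sends weight $\pi_u\pi_v$ along $r$-paths from $u$ to $v$, for every ordered pair. Its load $\lambda_v$ is the weight of the paths containing $v$. By \eqref{eq:theta}, for each $y\ge0$ there are a routing and a distribution $\nu'\ge(1-\eps)\pi$ with $\ip{y,\lambda-\Theta\nu'}\le0$. By the minimax theorem, some such pair satisfies $\lambda\le\Theta\nu'$. For that routing the excess
\[
z=\big(\lambda/\Theta-(1-\eps)\pi\big)_+
\]
has $z(V)\le\eps$. Fix a routing that minimizes $z(V)$, and put $\nu=(1-z(V))\pi+z$. Then $\nu\ge(1-\eps)\pi$ and $\nu\ge\lambda/\Theta$. Let $c(u,v)$ be the weight routed over $\{u,v\}$, divided by $2\Theta$. This network is $(r,\nu)$-admissible.

We must check that the added mass $z$ creates no new traps. Fix $X$ with $\pi(X)\le\frac12$. Let $w$ be the weight of the paths that meet $X$, and $w'$ the weight of those that also meet $V\setminus X$. Then
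\[
w'\ge2\pi(X)(1-\pi(X))\ge\pi(X),
\]
and $w\le w'+\pi(X)^2\le2w'$.

Removing all paths that meet $X$ lowers the total excess by at least $z(X)$. Rerouting them along paths with at most $D_r$ nodes raises it by at most $D_rw/\Theta\le w$. By minimality, $z(X)\le w$. Therefore
\[
\nu(X)\le\pi(X)+z(X)\le3w'\le6\Theta\,c(\partial X).
\]
Every cut has a side with $\pi(X)\le\frac12$, so $\nu/(6\Theta)$ is linked in $c$. Apply Proposition~\ref{prop:build}, noting that $\nu_{\min}\ge\pi_{\min}/2$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:nec}}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P$ have range $r$, stationary distribution $\nu\ge(1-\eps)\pi$ and mixing time $\tau$. Since $n\ge2$, we have $\tau\ge1$. Any two rows of $P^\tau$ overlap in mass at least $\frac12$. In particular $D_r\le2\tau+1$.

Draw $w\sim\nu$ and run two independent copies of the time-reversed chain from $w$ for $\tau$ steps. By Cauchy--Schwarz, they end at $(u,v)$ with probability
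\[
\nu_u\nu_v\sum_w\frac{P^\tau(u,w)P^\tau(v,w)}{\nu_w}\ge\frac{\nu_u\nu_v}4\ge\frac{\pi_u\pi_v}{16}.
\]
The two trajectories join $u$ to $v$ through $2\tau+1$ positions, each with law $\nu$. Hence
\[
\sum_{u,v}\pi_u\pi_vd_y(u,v)\le16(2\tau+1)\ip{\nu,y}.
\]
Since $\ip{\nu,y}\le(1-\eps)\ip{\pi,y}+\eps\norm y_\infty$, we obtain $\Theta\le48\tau$.

If $\nu=\pi$, the stationary flow out of $X$ is at most $\pi(N_r(X))$. The second bound now follows from the bottleneck inequality $\tau\ge1/(4\phi)$ for a chain of conductance $\phi$ \cite[Sec.~7.2]{lp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
(a) The first coordinate has Dirichlet form at most $r^2/2$ and variance at least $(k^2-1)/24$. So the spectral gap $\eta$ is at most $Cr^2/k^2$. Use $\tau\ge1$ and $\tau\ge(1/\eta-1)\log2$ \cite[Sec.~12.2]{lp}.

(b) Number the nodes $0,\dots,kr$. The multiples of $r$ are heavy and have equal mass. The other nodes, if any, share mass $k^{-4}$ equally. If $0<\pi(X)\le\frac12$, then $N_r(X)$ contains a heavy node, so $1/\Psi_r\le Ck$.

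Let $P$ be unbiased with range $2r-1$, and let $Q(u,v)=\pi_uP(u,v)$. Transitions involving light nodes carry at most $2k^{-4}$ in total. A transition between distinct heavy nodes joins consecutive ones, and the net flow across every cut is zero. So $Q$ is within $Ck^{-3}$ of $(Q+Q^\top)/2$ in total variation. For $t\le k^2$ steps, the stationary trajectory can therefore be coupled with that of the symmetrized chain, with failure probability at most $C/k$.

The symmetrized chain is reversible. Since $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, it satisfies $\E|v_t-v_0|^2\le t(2r)^2$. On the other hand, at $t=\tau(P)$ the original chain has $|v_t-v_0|\ge kr/8$ with probability at least $\frac13$ when $k$ is large. Hence $\tau(P)\ge k^2/C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sgd}}
\begin{proof}
We use the Poisson-equation method \cite{bmp}. Assume $x^*=0$, and let $\tau=\tau(P)\lceil\log_2(2/\nu_{\min})\rceil$. Then every row of $P^\tau$ is at least $\nu/2\ge\pi/4$. Define
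\[
B_v(x)=\frac{\bar L}{L_v}\big(f_v(x)-f_v(0)\big)-\ip{\xi_v,x}.
\]
This function is convex, nonnegative and $\bar L$-smooth. Consequently $\norm{\nabla B_v}^2\le2\bar LB_v$ and $B_v(x')\le2B_v(x)+\bar L\norm{x-x'}^2$. Also $\sum_v\pi_vB_v(x)\ge\frac\mu2\norm x^2$.

Fix $T\ge2\tau$. Put $e_t=\E\norm{x^t}^2$, and let $S$, $B$ and $M$ be the sums over $t<T$ of $e_t$, $\E B_{v_t}(x^t)$ and $\E\norm{x^{t+1}-x^t}^2$. The update gives
\begin{gather*}
M\le4\gamma^2\bar LB+2\gamma^2\xi_{\max}^2T,\\
e_T+2\gamma B\le e_0+M-2\gamma\sum_{t<T}\E\ip{\xi_{v_t},x^t}.
\end{gather*}

Since $\sum_v\pi_v\xi_v=0$, the mean $\bar\xi=\sum_v\nu_v\xi_v$ has norm at most $\eps\xi_{\max}$. The function $u=\sum_{t\ge0}P^t(\xi-\bar\xi)$ satisfies $u-Pu=\xi-\bar\xi$ and $\norm{u_v}\le4\tau\xi_{\max}$. Summation by parts shows that $\sum_{t<T}\E\ip{\xi_{v_t}-\bar\xi,x^t}$ equals
\[
\E\Big[\ip{u_{v_0},x^0}-\ip{u_{v_T},x^T}+\sum_{t<T}\ip{u_{v_{t+1}},x^{t+1}-x^t}\Big].
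\]
By Young's inequality, $2\gamma$ times its absolute value is at most $\frac12(e_0+e_T)+4\tau M+C\gamma^2\tau\xi_{\max}^2T$. Using $20\gamma\bar L\tau\le1$, we obtain
\begin{multline}\label{eq:energy}
\tfrac12e_T+\gamma B\le\tfrac32e_0+C\gamma^2\tau\xi_{\max}^2T\\+2\gamma\eps\xi_{\max}\sqrt{TS}.
\end{multline}

For $t\ge\tau$, the lower bound on $P^\tau$ gives
\begin{align*}
\tfrac\mu8e_{t-\tau}&\le\E B_{v_t}(x^{t-\tau})\\
&\le2\E B_{v_t}(x^t)+\bar L\,\E\norm{x^t-x^{t-\tau}}^2 .
\end{align*}
Sum over $\tau\le t<T$, and bound the last $\tau$ terms of $S$ by $e_t\le2e_{t-\tau}+2\E\norm{x^t-x^{t-\tau}}^2$. Since $\mu\le\bar L$, this yields
\[
\mu S\le C(B+\bar L\tau^2M)\le C(B+\gamma\tau\xi_{\max}^2T).
\]
Insert this in \eqref{eq:energy} and absorb the last term there by Young's inequality. With $N=\gamma\tau\xi_{\max}^2/\mu+\eps^2\xi_{\max}^2/\mu^2$, we get
\begin{equation}\label{eq:block}
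e_T+\gamma\mu S\le C(e_0+\gamma\mu TN).
\end{equation}

This holds from any initial state. For $T\ge4\tau$, apply it from each time $t\le T/2$ and average, and then use \eqref{eq:block} to bound $S$:
\[
e_T\le\frac{Ce_0}{\gamma\mu T}+C(1+\gamma\mu T)N .
\]
So there is $T_0\le C/(\gamma\mu)$ such that $e_T\le e_0/2+CN$ whenever $T_0\le T\le2T_0$. Dividing any longer horizon into blocks of such lengths completes the proof.
\end{proof}

\end{document}
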